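\documentclass[letterpaper,11pt,oneside]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\R}{\mathcal R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\om}{\omega}
\newcommand{\Om}{\Omega}
\newcommand{\De}{\Delta}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\e}{\mathrm e}
\newcommand{\limla}{\lim_{\lambda\to0}}

\title{A Tauberian proof of the limit theorem\\ for occupation measures in finite stochastic games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
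\maketitle

\begin{abstract}
Jaffuel and Oliu-Barton~\cite{JOB} studied finite stochastic matrices $Q_\la$ whose entries are equivalent to multiples of powers of the discount rate $\la$. Their main theorem states that $Q_\la^{\lfloor t/\la\rfloor}$, averaged over a suitable number $N$ of consecutive stages, has a limit of the form $\mu\e^{At}M$ as $\la$ goes to $0$. We give a short proof, based on Dini's theorem and Chebyshev's inequality, which needs no hierarchy of time scales. The proof also determines exactly which $N$ are suitable. The value prescribed in~\cite{JOB} is not always one of them, whereas the product of the periods of the recurrence classes of $\lim Q_\la$ always is.
\end{abstract}

\section{Introduction}
Consider a Markov chain on a finite set $\Om$, with transition matrix $Q$. For $p\in(0,1)$, its discounted occupation measures are the rows of the Abel mean
\[
D(p,Q):=\sum_{m\ge0}p(1-p)^mQ^m .
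\]
As $p$ goes to $0$, they converge to the rows of the ergodic limit of $Q$. The situation is richer when the matrix $Q_\la$ varies with the discount rate $\la$, because the chain may still be evolving after a number of stages of order $1/\la$.

\begin{example}\label{ex1}
Let $\Om=\{1,2,3\}$ and, for small $\la$,
\[
Q_\la=\begin{pmatrix}1-\la^{1/4}-\la^{3/4}&\la^{1/4}&\la^{3/4}\\ \la^{1/2}&1-\la^{1/2}&0\\0&0&1\end{pmatrix}.
\]
No entry is of order $\la$. Nevertheless $Q_\la^{\lfloor t/\la\rfloor}(1,\cdot)$ converges to $(0,\e^{-t},1-\e^{-t})$ for every $t>0$ (see Section~\ref{ill}).
\end{example}

Except in Section~\ref{relax}, we work under the hypothesis of~\cite{JOB}.

\medskip\noindent\textbf{Assumption 1:} For all $\om,\om'\in\Om$, either $Q_\la(\om,\om')=0$ for all small $\la$, or $Q_\la(\om,\om')\sim_{\la\to0}c_{\om,\om'}\la^{e_{\om,\om'}}$ for some $c_{\om,\om'}>0$ and $e_{\om,\om'}\ge0$.

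\medskip\noindent In particular, $Q_0:=\limla Q_\la$ exists.

\subsection{Stochastic games and occupation measures}\label{sto}
In a finite zero-sum stochastic game~\cite{shapley}, a pair of stationary strategies $(x_\la,y_\la)$ induces a transition matrix $Q_\la$ and a vector $g_\la\in\RR^\Om$ of stage payoffs. The vector of $\la$-discounted payoffs is then $D(\la,Q_\la)g_\la$. Bewley and Kohlberg~\cite{BK} showed that optimal stationary strategies can be chosen to be Puiseux series in $\la$ near $0$. For such strategies Assumption~1 holds and $g_\la$ has a limit $g$. The stages before $t/\la$ carry a total weight close to $1-\e^{-t}$, so the matrices $Q_\la^{\lfloor t/\la\rfloor}$ describe the state once this fraction of the game has been played.

\subsection{Main results}
We give a new proof of the main theorem of Jaffuel and Oliu-Barton~\cite[Theorem~3.1]{JOB}. Under Assumption~1, the position at time $t$ (see Section~\ref{pos}) exists and satisfies
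\begin{equation}\label{PAM}
P_t=\mu\e^{At}M .
\end{equation}
Here $\mu$ sends the initial state to a random member of a family $\R$ of subsets of $\Om$, the matrix $A$ generates a Markov process on $\R$, and $M$ assigns to each subset a distribution over its states. The definition of $P_t$ involves an average over $N$ stages, and the value of $N$ given in~\cite{JOB} needs a correction (Example~\ref{ex2}). Theorem~\ref{main} identifies all the $N$ for which the limit exists, and proves \eqref{PAM} for each of them. The proof is constructive: $\R$, $\mu$, $A$ and $M$ can be read off the single matrix $\limla D(\la,Q_\la)$ (Section~\ref{algo}). For an arbitrary family $(Q_\la)_\la$, the existence of this matrix is necessary and sufficient for \eqref{PAM} (Section~\ref{relax}). We do not discuss the convergence of trajectories, which is a corollary in~\cite{JOB}.

The proof in~\cite{JOB} aggregates recurrence classes, one time scale after another, and controls the chain at each scale by mixing and coupling estimates. Oliu-Barton and Ziliotto~\cite[Section~3.1]{OZ} describe the position by means of the Freidlin--Wentzell hierarchy of cycles. Related results on metastability~\cite{BL,FK,LX} also rest on a recursion over time scales. Our proof uses only the scale $1/\la$. Its main point is Lemma~\ref{slow}: up to periodicity, $Q^a$ is close to $Q^b$ whenever $b/a$ is close to $1$, \emph{uniformly over all stochastic matrices $Q$ on $\Om$}. This Tauberian condition turns the convergence of Abel means into the convergence of powers. The limit is a continuous semigroup, and every such semigroup has the form \eqref{PAM}.

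The other ingredients are known, and we include their short proofs. The convergence of Abel means is used in~\cite{OB}, where it is derived from an observation of Solan and a formula of Freidlin and Wentzell. We obtain it by the elimination of states of~\cite{GTH}, which serves a similar purpose in~\cite[Section~3]{LX}. The structure of finite stochastic semigroups is due to Doeblin and Doob (see~\cite{doob}). The passage from Abel means to powers is the probabilistic form of the Post--Widder inversion formula~\cite[Chapter~VII]{feller}. Abel means, or resolvents, are applied to metastability in~\cite{LMS}. The closest strategy to ours is that of Koke~\cite{koke}, who treats graph Laplacians with tightly connected clusters and passes from resolvents to semigroups through sectoriality and holomorphic semigroups. Lemma~\ref{slow} takes the place of that theory. It was suggested by Kato's criterion for holomorphy~\cite{kato}, but we know of no reference for it.

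\subsection{Notation}\label{notation}
Let $n:=|\Om|$ and $d:=n!$. The set of probability distributions on a finite set $X$ is $\De(X)$. We use the submultiplicative norm $\|B\|:=\max_\om\sum_{\om'}|B(\om,\om')|$, for which stochastic matrices have norm $1$. A \emph{generator} is a square matrix with nonnegative off-diagonal entries and zero row sums. We rely on three textbook facts, in which $P$ is a fixed stochastic matrix on $\Om$.
\begin{itemize}
\item[(F1)] If $N$ is a common multiple of the periods of the recurrence classes of $P$, then $P^{Nk}$ converges as $k\to\infty$. As periods are at most $n$, one can always take $N=d$.
\item[(F2)] Let $\R$ be the set of recurrence classes of $P$. Then $\lim_k\frac1k\sum_{m<k}P^m=\mu M$, where $\mu(\om,R)$ is the probability of reaching $R$ from $\om$, and $M(R,\cdot)$ is the invariant distribution with support $R$. One has $\mu(\om,R)=1$ for $\om\in R$, and hence $M\mu=\Id$.
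\item[(F3)] A continuous semigroup $(p_t)_{t\ge0}$ of finite stochastic matrices with $p_0=\Id$ is of the form $p_t=\e^{At}$, where $A$ is a generator.
\end{itemize}

\subsection{The position at time $t$}\label{pos}
Periodicity can prevent $Q_\la^{\lfloor t/\la\rfloor}$ from converging. For $N\ge1$ and $t>0$, one therefore considers
\[
P^{\la,N}_t:=\frac1N\sum_{r=0}^{N-1}Q_\la^{\lfloor t/\la\rfloor+r}.
\]
In~\cite[Section~1.4]{JOB}, one deletes the transitions with exponent $e_{\om,\om'}\ge1$ and takes for $N$ the product of the periods of the recurrence classes of what remains. With this choice the limit may fail to exist.

\begin{example}\label{ex2}
Let $\theta:=\la^{2/3}$ and
\[
Q_\la=\begin{pmatrix}0&1-\theta&\theta\\1&0&0\\1-\theta&\theta&0\end{pmatrix}.
\]
No transition is deleted and the chain is irreducible and aperiodic, so the rule above gives $N=1$. However, $Q_\la^2(1,1)=1-\theta^2$ and $Q_\la(1,1)=0$. For $a\le t/\la$, it follows that
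\[
Q_\la^{2a}(1,1)\ge1-a\theta^2\ge1-t\la^{1/3}\quad\text{and}\quad Q_\la^{2a+1}(1,1)\le t\la^{1/3}.
\]
Thus both $0$ and $1$ are limit points of $P_t^{\la,1}(1,1)$.
\end{example}

We use instead a value of $N$ which suits all families.

\begin{definition}\label{defpos}
The \emph{position at time $t>0$} is $P_t:=\limla P_t^{\la,d}$, and the position at time $0$ is $P_0:=\lim_{t\to0}P_t$, provided that these limits exist.
\end{definition}

Nothing is lost by this choice. By Theorem~\ref{main}, any $N$ for which $P_t^{\la,N}$ converges gives the same limit.

\section{Three elementary lemmas}

\subsection{Powers of a stochastic matrix}
\begin{lemma}\label{slow}
For every $\ep>0$ there is $\delta>0$ such that, for every stochastic matrix $Q$ on $\Om$ and all integers $0\le a\le b\le(1+\delta)a$:
\[
\|Q^{da}-Q^{db}\|\le\ep .
\]
\end{lemma}
\begin{proof}
The functions $\varphi_k(P):=\|P^{dk}-P^{d(k+1)}\|$ are continuous on the compact set of stochastic matrices. They are nonincreasing in $k$ because $\|P^d\|=1$, and they tend to $0$ pointwise by (F1). By Dini's theorem, there is $k\ge1$ such that $\varphi_k(P)\le\ep$ for all $P$. Let $\delta:=1/k$. Given $Q$, $a$ and $b$, put $j:=b-a$ and $P:=Q^j$. Then $kj\le a$, and
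\[
Q^{da}-Q^{db}=Q^{d(a-kj)}\big(P^{dk}-P^{d(k+1)}\big)
\]
has norm at most $\varphi_k(P)\le\ep$.
\end{proof}

\subsection{Abel means}
\begin{lemma}\label{abel}
If $(W_\la)_\la$ satisfies Assumption~1 and $s>0$, then $D(s\la,W_\la)$ converges as $\la\to0$.
\end{lemma}
\begin{proof}
Call a function of $\la$ \emph{regular} if it vanishes near $0$ or is equivalent to $c\la^e$, with $c>0$ and $e\in\RR$. Sums, products and (when defined) quotients of regular functions are regular, and a bounded regular function converges. It is thus enough to show that the entries of the stochastic matrix $D(s\la,W_\la)$ are regular.

Write $\Om=\{1,\dots,n\}$ and let $h$ be the column of index $\om'$. The identity $D(p,W)=p\Id+(1-p)WD(p,W)$ gives
\begin{equation}\label{sys}
\kappa_ih_i+\sum_{j\ne i}w_{ij}(h_i-h_j)=\beta_i\qquad(1\le i\le n),
\end{equation}
with $\kappa_i=s\la$, $w_{ij}=(1-s\la)W_\la(i,j)$ and $\beta_i=s\la\ind_{\{i=\om'\}}$. We show by induction on $n$ that a solution of any system \eqref{sys}, with regular coefficients and all $\kappa_i>0$, is regular. The last equation reads
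\begin{equation}\label{back}
h_n=\frac1\sigma\Big(\beta_n+\sum_{j<n}w_{nj}h_j\Big),\quad\text{where }\sigma:=\kappa_n+\sum_{j<n}w_{nj}.
\end{equation}
This settles the case $n=1$. For $i<n$, it gives $\sigma(h_i-h_n)=\kappa_nh_i+\sum_{j<n}w_{nj}(h_i-h_j)-\beta_n$. Substituting, we see that $(h_i)_{i<n}$ solves a system \eqref{sys} of size $n-1$, with the regular coefficients
\begin{equation}\label{elim}
\kappa_i'=\kappa_i+\frac{w_{in}\kappa_n}{\sigma},\qquad w_{ij}'=w_{ij}+\frac{w_{in}w_{nj}}{\sigma},\qquad\beta_i'=\beta_i+\frac{w_{in}\beta_n}{\sigma}.
\end{equation}
Hence $h_1,\dots,h_{n-1}$ are regular, and so is $h_n$ by \eqref{back}.
\end{proof}

\subsection{Stochastic semigroups}
\begin{lemma}\label{semi}
Let $(G_t)_{t>0}$ be stochastic matrices on $\Om$, continuous in $t$, such that $G_tG_u=G_{t+u}$ for all $t,u>0$. Then $G_t=\mu\e^{At}M$, where $A$ is a generator and $\mu$, $M$ are associated by \textup{(F2)} with some stochastic matrix.
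\end{lemma}
\begin{proof}
Let $\Pi$ and $\Pi'$ be limit points of $G_t$ as $t\to0$. By continuity, $\Pi G_t=G_t=G_t\Pi'$ for all $t>0$. Letting $t\to0$ along suitable sequences gives $\Pi\Pi'=\Pi'$ and $\Pi=\Pi\Pi'$. So $G_t$ converges to a stochastic matrix $\Pi=\Pi^2$, and (F2) applied to $\Pi$ gives $\Pi=\mu M$. The stochastic matrices $p_t:=MG_t\mu$ are continuous in $t$, satisfy $p_tp_u=MG_t\Pi G_u\mu=p_{t+u}$, and tend to $M\mu M\mu=\Id$ as $t\to0$. By (F3), $p_t=\e^{At}$. Finally, $G_t=\Pi G_t\Pi=\mu\e^{At}M$.
\end{proof}

\section{The general result}

\begin{theorem}\label{main}
Under Assumption~1, there exist a family $\R=\{R_1,\dots,R_L\}$ of $L\le|\Om|$ disjoint nonempty subsets of $\Om$, maps $\mu:\Om\to\De(\R)$ and $M:\R\to\De(\Om)$, and a generator $A$ on $\R$, such that:
\begin{itemize}
\item[$(i)$] For all $t\ge0$, $P_t$ exists and $P_t=\mu\e^{At}M$. For each $R\in\R$, the support of $M(R,\cdot)$ is $R$, and $\mu(\om,R)=1$ for $\om\in R$.
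\item[$(ii)$] There is an integer $N_*\geq 1$ such that, for all $t>0$ and $N\ge1$, $\limla P_t^{\la,N}$ exists if and only if $N_*$ divides $N$. The limit is then $P_t$. Moreover, $N_*$ divides every common multiple of the periods of the recurrence classes of $Q_0$.
\end{itemize}
\end{theorem}

The proof is given in Section~\ref{proof}. By $(ii)$, no averaging is needed when the recurrence classes of $Q_0$ are aperiodic. The sets $R_\ell$ contain only states of positive limit weight, so they may be smaller than the aggregated classes of~\cite{JOB}. The limit occupation measures follow by integration.

\begin{corollary}\label{cumul}
Under Assumption~1, for every $t\in(0,\infty]$:
\[
\limla\sum_{0\le m<\lfloor t/\la\rfloor}\la(1-\la)^mQ_\la^m=\mu\Big(\int_0^t\e^{-u}\e^{Au}\,\mathrm du\Big)M .
\]
In particular $D(\la,Q_\la)$ tends to $\mu(\Id-A)^{-1}M$, and the payoffs of Section~\ref{sto} tend to $\mu(\Id-A)^{-1}Mg$.
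\end{corollary}
\begin{proof}
The weights are decreasing and at most $\la$, so replacing $Q_\la^m$ by $Q_\la^{m+1}$ changes the sum by at most $2\la$ in norm. Hence the sum is within $2d\la$ of
\[
\int_0^{\la\lfloor t/\la\rfloor}(1-\la)^{\lfloor u/\la\rfloor}P_u^{\la,d}\,\mathrm du .
\]
The integrand has norm at most $\e^{1-u}$ and tends to $\e^{-u}P_u$. Dominated convergence concludes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}\label{proof}
Let $W_\la:=Q_\la^d$. Its entries are sums of products of entries of $Q_\la$, so $(W_\la)_\la$ satisfies Assumption~1.

\medskip\noindent\textbf{Step 1: the powers of $W_\la$ converge.}
Fix $t>0$ and $\ep>0$. By Lemma~\ref{slow} there is $\eta\in(0,t)$ such that, for all $\la$ and all integers $a,b$:
\begin{equation}\label{equi}
\la a,\ \la b\in[t-\eta,t+\eta]\quad\Longrightarrow\quad\|W_\la^a-W_\la^b\|\le\ep .
\end{equation}
Fix an integer $s$ such that $1/s<\eta/2$ and $4t/(s\eta^2)\le\ep$. For $\la<1/s$, let $T$ be the sum of $\lfloor st\rfloor$ independent random variables, each equal to $a\ge0$ with probability $s\la(1-s\la)^a$. Then
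\[
\EE[W_\la^T]=D(s\la,W_\la)^{\lfloor st\rfloor},\qquad\EE[\la T]=\frac{\lfloor st\rfloor}{s}(1-s\la),\qquad\operatorname{Var}(\la T)\le\frac ts .
\]
For small $\la$ one has $|\EE[\la T]-t|\le\eta/2$, so Chebyshev's inequality gives $\PP(|\la T-t|>\eta)\le\ep$. Together with \eqref{equi}, this yields, for small $\la$:
\[
\big\|W_\la^{\lfloor t/\la\rfloor}-D(s\la,W_\la)^{\lfloor st\rfloor}\big\|\le\EE\big\|W_\la^{\lfloor t/\la\rfloor}-W_\la^T\big\|\le3\ep .
\]
By Lemma~\ref{abel}, $D(s\la,W_\la)^{\lfloor st\rfloor}$ converges as $\la\to0$. Since $\ep$ is arbitrary, Cauchy's criterion shows that
\[
F_t:=\limla W_\la^{\lfloor t/\la\rfloor}
\]
exists. By \eqref{equi} again, $F_t$ is continuous in $t>0$, and $W_\la^a\to F_t$ whenever $\la\to0$ and $\la a\to t$. Taking limits in $W_\la^aW_\la^b=W_\la^{a+b}$, $Q_\la W_\la^a=W_\la^aQ_\la$ and $W_\la^aQ_\la^d=W_\la^{a+1}$, we get
\begin{equation}\label{rel}
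F_tF_u=F_{t+u},\qquad Q_0F_t=F_tQ_0,\qquad F_tQ_0^d=F_t .
\end{equation}

\noindent\textbf{Step 2: proof of $(i)$.}
Let $S_N:=\frac1N\sum_{r<N}Q_0^r$. Write $m:=\lfloor t/\la\rfloor=da+r$ with $0\le r<d$. Then $\la a\to t/d$, so that
\[
Q_\la^m=W_\la^aQ_\la^r=F_{t/d}Q_0^r+o(1)=F_{t/d}Q_0^m+o(1).
\]
Consequently, for each $N\ge1$:
\begin{equation}\label{Z}
P_t^{\la,N}=Z_{\lfloor t/\la\rfloor}+o(1),\quad\text{where }Z_m:=F_{t/d}Q_0^mS_N .
\end{equation}
For $N=d$, \eqref{rel} shows that $Z_m$ does not depend on $m$. Hence $P_t$ exists, equals $F_{t/d}S_d$, and satisfies $P_tQ_0=P_t$. It is continuous in $t>0$, and \eqref{rel} gives $P_tP_u=P_{t+u}S_d=P_{t+u}$. Lemma~\ref{semi} now proves $(i)$ for $t>0$, and letting $t\to0$ gives $P_0=\mu M$.

\medskip\noindent\textbf{Step 3: proof of $(ii)$.}
For any $N$, the sequence $(Z_m)_m$ has period $d$, and its mean over a period is $P_tS_N=P_t$. As $\lfloor t/\la\rfloor$ takes all large integer values, \eqref{Z} shows that $P_t^{\la,N}$ converges if and only if $(Z_m)_m$ is constant, and that the limit is then $P_t$. Since $N(Z_{m+1}-Z_m)=(F_{t/d}Q_0^N-F_{t/d})Q_0^m$, this happens if and only if
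\begin{equation}\label{crit}
F_{t/d}Q_0^N=F_{t/d}.
\end{equation}
By Lemma~\ref{semi}, $F_t=\mu'\e^{A't}M'$ with $M'\mu'=\Id$. Thus $F_u=\mu'\e^{A'(u-t)}M'F_t$ for all $t,u>0$, and condition \eqref{crit} does not depend on $t$. It says that $N$ is a multiple of the least period $N_*$ of the sequence $(F_1Q_0^m)_{m\ge0}$. Finally, let $N$ be a common multiple of the periods of the recurrence classes of $Q_0$. By \eqref{rel},
\[
F_1-F_1Q_0^N=F_1\big(Q_0^{Ndk}-Q_0^{N(dk+1)}\big)\quad\text{for all }k.
\]
The right-hand side tends to $0$ by (F1), so \eqref{crit} holds. \hfill$\square$

\subsection{Algorithm}\label{algo}
The matrix $D:=\limla D(\la,Q_\la)$ is computed by \eqref{back} and \eqref{elim}. These formulas involve no subtraction, so they can be applied directly to the leading terms $c\la^e$. The remaining objects are obtained from $D$ as follows, where $D(\om,R):=\sum_{\om'\in R}D(\om,\om')$.

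\begin{proposition}\label{read}
Let $\R$, $\mu$, $A$ and $M$ be as in Theorem~\ref{main}$(i)$, let $K:=(\Id-A)^{-1}$ and let $D=\mu KM$. Then:
\begin{itemize}
\item[$(a)$] A state $\om$ belongs to some $R\in\R$ if and only if $D(\om,\om)>0$. Two such states belong to the same $R$ if and only if their rows in $D$ are equal.
\item[$(b)$] For $\om\in R$, one has $K(R,R')=D(\om,R')$ and $M(R,\om)=D(\om,\om)/D(\om,R)$.
\item[$(c)$] $A=\Id-K^{-1}$, and $\mu(\om,R')=\sum_RD(\om,R)K^{-1}(R,R')$ for all $\om\in\Om$.
\end{itemize}
\end{proposition}
\begin{proof}
One has $D(\om,\om')=(\mu K)(\om,R')M(R',\om')$ if $\om'\in R'$, and $D(\om,\om')=0$ if $\om'$ lies in no member of $\R$. In particular $D(\om,R')=(\mu K)(\om,R')$, which equals $K(R,R')$ when $\om\in R$. The matrix $K=\int_0^\infty\e^{-u}\e^{Au}\,\mathrm du$ has a positive diagonal, and its rows are distinct because it is invertible. The three assertions follow.
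\end{proof}

\subsection{Beyond Assumption 1}\label{relax}
\begin{proposition}\label{iff}
Let $(Q_\la)_\la$ be any family of stochastic matrices on $\Om$. The position $P_t$ of Definition~\ref{defpos} exists for all $t>0$ if and only if $D(\la,Q_\la)$ converges as $\la\to0$. In that case the conclusion of Theorem~\ref{main}$(i)$ holds.
\end{proposition}
\begin{proof}
Necessity follows from the proof of Corollary~\ref{cumul}. Conversely, suppose that $D(\la,Q_\la)\to D$. Steps 1 and 2 use Assumption~1 only through the convergence of $Q_\la$ and of $D(s\la,Q_\la^d)$ for integers $s\ge1$. By diagonal extraction, every sequence $\la\to0$ has a subsequence along which all these matrices converge. Along it, $P_t^{\la,d}\to\mu\e^{At}M$ for all $t>0$, with $\mu$, $A$, $M$ as in Theorem~\ref{main}$(i)$. The proof of Corollary~\ref{cumul} gives $D=\mu(\Id-A)^{-1}M$. By Proposition~\ref{read}, $\mu\e^{At}M$ is determined by $D$, so it does not depend on the subsequence.
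\end{proof}

For instance, suppose that each off-diagonal entry of $Q_\la$ is either zero for all small $\la$ or positive for all small $\la$. Suppose also that every product of integer powers of $\la$ and of these positive entries has a limit in $[0,\infty]$. This is Assumption~1$'$ of~\cite{JOB}, with repeated factors allowed. The proof of Lemma~\ref{abel} remains valid with these products in place of the functions $\la^e$, so Proposition~\ref{iff} applies.

\subsection{Illustration}\label{ill}
We return to Example~\ref{ex1}. Here $Q_0=\Id$, so $N_*=1$. In the system \eqref{sys} for the column $\om'$ of $D(\la,Q_\la)$, one has $\kappa_i=\la$ and $\beta_i=\la\ind_{\{i=\om'\}}$. The nonzero weights are $w_{12}\sim\la^{1/4}$, $w_{13}\sim\la^{3/4}$ and $w_{21}\sim\la^{1/2}$. Eliminating state $1$ gives
\[
\sigma\sim\la^{1/4},\qquad\kappa_2'\sim\la,\qquad w_{23}'\sim\la,\qquad\beta_2'=\beta_2+o(\la).
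\]
Hence $h_3=\ind_{\{\om'=3\}}$, and $h_2=(\beta_2'+w_{23}'h_3)/(\kappa_2'+w_{23}')$ tends to $\frac12\ind_{\{\om'\ne1\}}$. By \eqref{back}, $h_1$ has the same limit as $h_2$. Proposition~\ref{read} then gives $\R=\{\{2\},\{3\}\}$ and
\[
D=\begin{pmatrix}0&1/2&1/2\\0&1/2&1/2\\0&0&1\end{pmatrix},\quad
\mu=\begin{pmatrix}1&0\\1&0\\0&1\end{pmatrix},\quad
A=\begin{pmatrix}-1&1\\0&0\end{pmatrix},\quad
M=\begin{pmatrix}0&1&0\\0&0&1\end{pmatrix}.
\]
Therefore $\limla Q_\la^{\lfloor t/\la\rfloor}(1,\cdot)=(0,\e^{-t},1-\e^{-t})$ for every $t>0$.

\end{document}
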